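# Tight Worst-Case Sensor Budgets for Localization by Pairwise Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—A release can be located among $N$ candidates by a sequence of binary tests, each run at the single sensor that best separates the two candidates being compared. We determine how many sensors are needed, in the worst case, to guarantee an error exponent $\delta$ when occupying every available site would guarantee $\epsilon$. The answer depends on the sensor model only through one integer $t$, which we call the chain index. For fixed finite $t$ and $W$ separately tested release conditions per location, it is $\Theta((NW)^{1+1/t}+NW^{1+1/t_o})$, where $t_o$ is the largest odd integer not exceeding $t$. Greedy placement attains this order. For Markov sensors with transition probabilities bounded away from zero, small $\epsilon$, and $\delta=\gamma\epsilon$ with $\gamma^{-1/2}$ not an integer, we show that $t=\lfloor\gamma^{-1/2}\rfloor$. In that regime, with $W=1$, retaining 26% of the exponent takes $\binom N2$ sensors in the worst case, 24% takes $\Theta(N^{3/2})$, and 11% takes $\Theta(N^{4/3})$. If these sensors are also conditionally independent and their data are fused centrally, $2NW-3$ of them attain the full exponent $\epsilon$.

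**Index Terms**—Source localization, sensor placement, error exponents, Markov sources, extremal graph theory.

## I. INTRODUCTION

A network that locates a Chemical, Biological, Radiological, or Nuclear (CBRN) release must be installed before the release happens, and much of its cost lies in the number of sensors. It is therefore useful to know how that number must grow with the list of releases to be told apart.

Locke and Paschalidis [1] describe each sensor's readings by a Markov chain and eliminate candidate locations through pairwise Generalized Likelihood Ratio Tests (GLRTs). Each test consults one sensor, so the method is distributed and needs no joint model of the network. Sensors are placed so as to maximize the error exponent of the worst pair. In the experiments of [1], this objective stops improving once between 5 and 16 sensors have been placed.

We ask what governs this saturation: *how many sensors guarantee a given fraction of the exponent of full deployment?* One sensor per pair always suffices. To do better, one must use the fact that the pairwise exponents at a site are related. A sensor that separates two scenarios well must separate some consecutive pair moderately well, along every short chain of scenarios joining them. We show that this property alone determines the worst-case order of growth.

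Our results are as follows.

1) For every sensor model with a finite chain index $t$, we determine the worst-case budget up to factors depending only on $t$. The result covers all numbers of locations and release conditions, and its form depends on the parity of $t$.
2) We compute the chain index of the GLRT exponent of [1] for weak signals and transition probabilities bounded below, except at isolated breakpoints. The power of $N$ in the budget is a step function of the fraction retained.
3) We show that pooling just two wind conditions into one composite hypothesis can make $\binom N2$ sensors necessary for any positive guarantee.
4) For weak, conditionally independent Markov sensors, we quantify what fusion saves. Using $m$ sensors per test, with co-location allowed, replaces $\gamma$ by $\gamma/m$. Centralized fusion needs only a linear budget.

Section II reviews earlier work and Section III defines the budget. Section IV contains the main theorem, Section V applies it to Markov sensors, and Section VI treats fusion. Section VII concludes. The longer proofs are in the appendices.

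*Notational Conventions:* Graphs are simple, and $|H|$ is the number of edges of $H$. The length of a walk is its number of edges, and a path is a walk without repeated vertices. Logarithms are natural unless a base is shown.

## II. RELATED WORK

The max-min placement objective originates in [2] and was developed in [3] and [1]. Those papers optimize a given instance, whereas we bound the optimum over all instances. If scenarios need only be distinguishable, with no required margin, then $N-1$ sensors suffice by the argument of Bondy's theorem [4].

The closest result is due to White and Zhang [5]. From $N$ points in $\ell_\infty$ they select $N^{1+1/j}$ coordinates that preserve every distance within a factor $2j-1$. Using graphs of large girth, they also show that factor $t$ can require $N^{1+\Omega(1/t)}$ coordinates. Our objective concerns only the smallest distance, for which their theorem gives $N^{1+1/\lceil t/2\rceil}$ coordinates at factor $t$. We obtain $\Theta(N^{1+1/t})$. This is polynomially smaller for every $t\ge2$, and it is tight without assuming the Erdős girth conjecture. Our hard instances adapt their use of distances in a graph with an edge deleted.

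Kamath, Pour, Regehr, and Woodruff [6] select $O(N^{3/2}\sqrt{\log N})$ Scheffé tests that preserve one sixth of every $\ell_1$ distance among $N$ distributions. Their triangle counting, and their barrier built from a random graph with few common neighbors, are precursors of our case $t=2$.

We also draw on the extremal theory of theta graphs. Our lower bound uses a construction of Conlon [7]. For $W=1$, our main graph lemma is a close relative of a bound of Bukh and Tait [8], whose proof contains the Catalan recursion that we use. The additional difficulty for $W>1$ is that nothing is assumed about two hypotheses at the same location. This is the source of the parity effect.

Finally, the bound for centralized fusion adapts the known exchange argument for maximum-volume submatrices [9], [10] to families of metrics.

## III. PROBLEM FORMULATION

Let $V$ be a set of $R=NW$ hypotheses, divided into $N\ge2$ *groups* of size $W\ge1$. A group represents a location, and its members represent release conditions such as wind. A pair of hypotheses from different groups is a *cross pair*. Only the group has to be identified.

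A *sensor class* is a set $\mathscr X$ of descriptors with a symmetric function $d\ge0$ satisfying $d(x,x)=0$. No triangle inequality is assumed. An *instance* consists of a finite set $\mathscr B$ of sites and a descriptor $x_v^k\in\mathscr X$ for every $v\in V$ and $k\in\mathscr B$. The value of a placement $\mathscr Y\subseteq\mathscr B$ is

$$E(\mathscr Y)=\min_{\{u,v\}\text{ cross}}\ \max_{k\in\mathscr Y}\ d(x_u^k,x_v^k).\tag{1}$$

When $d$ is an exponent guaranteed by a binary test, (1) is an exponent guaranteed for localization. Indeed, while a cross pair survives, test it at its best placed sensor and discard the loser. The true hypothesis is discarded only if it loses one of at most $R-1$ fixed tests, so the union bound applies.

**Definition 1**
For $0<\delta\le\epsilon$, the *budget* $K^*=K^*(N,W;\epsilon,\delta)$ is the least $K$ such that every instance with $E(\mathscr B)\ge\epsilon$ has a placement with $|\mathscr Y|\le K$ and $E(\mathscr Y)\ge\delta$.

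Our principal example is the following. Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, and fix $0<\kappa<1/|\Sigma|$. Let $\mathscr M$ be the set of transition matrices on $\Sigma$ with all entries at least $\kappa$. Random corruption of the readings produces such a floor. The initial state of each chain is fixed and known.

For a law $Q$ on $\Sigma^2$ with equal marginals $Q(\cdot)$, and a finite nonempty family $x\subset\mathscr M$, set

$$I(Q|\Pi)=\sum_{a,b}Q(a,b)\log\frac{Q(a,b)}{Q(a)\Pi(a,b)},\qquad I_x(Q)=\min_{\Pi\in x}I(Q|\Pi).$$

The GLRT exponent of [1, (11)–(12)] between families $x$ and $y$ is given by

$$\begin{aligned}
Z(z)&=\min\{I_x(Q): I_y(Q)-I_x(Q)\le z\},\\
\lambda(x,y)&=\inf\{z\ge0:Z(z)\le z\},\\
d(x,y)&=\max\{\lambda(x,y),\lambda(y,x)\}.
\end{aligned}\tag{2}$$

Wind can enter in two ways. In the *pooled* formulation, which is that of [1], we take $W=1$ and each descriptor is the family of matrices arising under the different winds. In the *resolved* formulation, every location and wind is a separate hypothesis and each descriptor is a single matrix.

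## IV. THE SENSOR BUDGET

**Definition 2**
A *$\delta$-chain* of length $\ell$ is a sequence $x_0,\dots,x_\ell\in\mathscr X$ with $d(x_{a-1},x_a)<\delta$ for all $a$. The *chain index* $t(\epsilon,\delta)$ is the supremum of those $\ell$ for which every $\delta$-chain of length $\ell$ has $d(x_0,x_\ell)<\epsilon$.

Chains may repeat elements, so the property for one length implies it for all smaller lengths. Since $\delta\le\epsilon$, we have $t\ge1$. Let $t_o$ be the largest odd integer not exceeding $t$, and put

$$\Phi_t=(NW)^{1+1/t}+NW^{1+1/t_o}.$$

Say that site $k$ *covers* $\{u,v\}$ if $d(x_u^k,x_v^k)\ge\delta$. *Greedy placement* repeatedly selects a site covering the most uncovered cross pairs, until none remain.

**Theorem IV.1** *For any sensor class with finite chain index $t=t(\epsilon,\delta)$, and all $N\ge2$ and $W\ge1$,*

$$c_t\Phi_t\le K^*\le50\,t^2\,\Phi_t,$$

*where $c_t>0$ depends only on $t$. Greedy placement satisfies the upper bound. Moreover, $K^*\ge R^{1+1/t}/(128\log_2R)$, and $K^*=\binom N2W^2$ when $t=1$.*

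For odd $t$, the first term of $\Phi_t$ dominates. For even $t$, the second dominates when $W>N^{t-1}$. In particular, with two locations, raising the chain index from an odd integer to the next even one does not change the order of the budget.

Both bounds come from one extremal problem.

**Definition 3**
A graph $H$ on $V$ whose edges are cross pairs is *$(t,s)$-blockable* if, for every cross pair $\{u,v\}$, adjacent or not, some set $F_{uv}$ of at most $s$ edges meets every $u$–$v$ walk of length at most $t$.

It is equivalent to require this for paths only. The next two lemmas are proved in Appendices A and B.

**Lemma IV.2** *For $s\ge1$, every $(t,s)$-blockable graph satisfies*
$$|H|\le6(t-1)sR+24s^{1-1/t}\Phi_t.$$

**Lemma IV.3** *There are $s\ge 1$ and a $(t,s)$-blockable graph with $|H|/s\ge c_t\Phi_t$. The same holds with $R^{1+1/t}/(128\log_2R)$ in place of $c_t\Phi_t$.*

*Proof of Theorem IV.1:* For the upper bound, choose for each cross pair a site $k(u,v)$ at which its exponent is at least $\epsilon$. Let $s_1\ge\dots\ge s_K\ge1$ be the numbers of pairs newly covered in the greedy steps.

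Let $H$ be the graph of uncovered cross pairs just before step $r$, and let $F_{uv}$ consist of its edges covered by $k(u,v)$. The greedy choice gives $|F_{uv}|\le s_r$. Along a $u$–$v$ walk avoiding $F_{uv}$, the descriptors at $k(u,v)$ form a $\delta$-chain, so the walk has length greater than $t$. Thus $H$ is $(t,s_r)$-blockable.

It follows that $g(s)=\sum_{r:s_r\le s}s_r$ obeys the bound of Lemma IV.2. Also $g(s)\le R^2/2$. We use the first bound for $s<R$ and the second for $s\ge R$. Since $1/s_r=\sum_{s\ge s_r}1/(s(s+1))$,

$$K=\sum_{s\ge1}\frac{g(s)}{s(s+1)}\le6(t-1)R\log R+24(t+1)\Phi_t+\frac R2.$$

As $\log R\le tR^{1/t}$, this is at most $50t^2\Phi_t$.

For the lower bounds, Definition 2 provides a $\delta$-chain $x_0,\dots,x_{t+1}$ with $d(x_0,x_{t+1})\ge\epsilon$. Given a $(t,s)$-blockable graph $H$, create one site for each cross pair $\{u,v\}$, ordered arbitrarily. At this site give hypothesis $w$ the descriptor $x_{h(w)}$, where

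$$h(w)=\min\{t+1,\operatorname{dist}_{H-F_{uv}}(u,w)\}.$$

Since $h(u)=0$ and $h(v)=t+1$, the instance has $E(\mathscr B)\ge\epsilon$. Across an edge of $H$ outside $F_{uv}$, the function $h$ changes by at most one, so the site does not cover that edge. Each site therefore covers at most $s$ edges of $H$, and $K^*\ge|H|/s$. Now apply Lemma IV.3.

Finally, the graph of all cross pairs is $(1,1)$-blockable, and one site per cross pair always suffices. This settles $t=1$. ∎

For $\mathscr X=\mathbb R$ and $d(x,y)=|x-y|$, the chain index is $\lfloor\epsilon/\delta\rfloor$. We obtain the statement that was compared with [5] above.

**Corollary IV.4** *Fix an integer $t\ge1$. Suppose $N\geq 2$ classes of $W$ points in $\ell_\infty^M$ are at mutual distance at least $1$. Then $O(\Phi_t)$ coordinates suffice to keep the classes at mutual distance at least $1/t$. In the worst case over $M$ and the points, $\Omega(\Phi_t)$ are necessary.*

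## V. MARKOV SENSORS

We now take $d$ from (2). The fixed point defining it has a simpler form.

**Lemma V.1** $\ \lambda(x,y)=\min_Q\max\{I_x(Q),\tfrac12I_y(Q)\}$. *In particular, $\lambda(x,y)$ is the minimum of $\lambda(\Pi,\tilde\Pi)$ over $\Pi\in x$ and $\tilde\Pi\in y$.*

*Proof:* If $Z(z)\le z$, a minimizer defining $Z(z)$ has $I_x\le z$ and $I_y\le2z$.

Conversely, let $Q$ satisfy these two inequalities, and let $\tilde\Pi\in y$ attain $I_y(Q)$. Move from $Q$ along the segment to the stationary pair law of $\tilde\Pi$. Convexity of $I(\cdot|\tilde\Pi)$ gives $I_y\le2z$ throughout. By continuity, either $I_x=z$ somewhere on the segment, or the endpoint has $I_x\le z$ and $I_y=0$. In both cases that point shows $Z(z)\le z$. ∎

For weak signals the exponent behaves like a squared distance. The proof is in Appendix C.

**Lemma V.2** *There is a geodesic metric $\rho$ on $\mathscr M$, a multiple of the Fisher metric, with the following property. Writing $\rho(x,y)$ for the least distance between members of $x$ and $y$, we have*
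$$d(x,y)=(1+o(1))\rho(x,y)^2$$
*uniformly as either side tends to zero.*

Below, the meaning of "sufficiently small $\epsilon$" may depend on $\Sigma$, $\kappa$, and the other fixed parameters. It never depends on $N$, $W$, or the instance.

**Theorem V.3**

*(a) Fix $0<\gamma<1$ and $\eta\ge0$ such that $\tau=(1+\eta)/(\sqrt\gamma+\eta)$ is not an integer. For sufficiently small $\epsilon$, the class of finite families in $\mathscr M$ of $\rho$-diameter at most $\eta\sqrt\epsilon$ has $t(\epsilon,\gamma\epsilon)=\lfloor\tau\rfloor$. For single matrices ($\eta=0$), this is $\lfloor\gamma^{-1/2}\rfloor$.*

*In (b) and (c), let $0<\delta\le\epsilon$ be arbitrary, subject only to $d(\Pi,\tilde\Pi)\ge\epsilon$ for some $\Pi,\tilde\Pi\in\mathscr M$.*

*(b) The class of single matrices has $t(\epsilon,\delta)=\Theta(\sqrt{\epsilon/\delta})$, with constants depending only on $\Sigma$ and $\kappa$.*

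*(c) The class of families of at most two matrices has $t(\epsilon,\delta)=1$. In the pooled formulation, some instance with $E(\mathscr B)\ge\epsilon$ has $E(\mathscr Y)=0$ whenever $|\mathscr Y|<\binom N2$.*

*Proof:* (a) Put $\psi(\ell)=\ell\sqrt\gamma+(\ell-1)\eta$. Then $\psi(\ell)<1$ for $\ell<\tau$, and $\psi(\ell)>1$ for $\ell>\tau$. By Lemma V.2 and the triangle inequality, a $\gamma\epsilon$-chain of length $\ell$ satisfies
$$\rho(x_0,x_\ell)\le(\psi(\ell)+o(1))\sqrt\epsilon.$$
For $\ell=\lfloor\tau\rfloor$ and small $\epsilon$, this gives $d(x_0,x_\ell)<\epsilon$.

For $\ell=\lfloor\tau\rfloor+1$, choose $0<\zeta<\sqrt\gamma$ with $\ell\zeta+(\ell-1)\eta>1$. Along a shortest geodesic place a singleton, then $\ell-1$ families each made of two points at distance $\eta\sqrt\epsilon$, then another singleton. Leave gaps of length $\zeta\sqrt\epsilon$ between consecutive families. For small $\epsilon$, this is a $\gamma\epsilon$-chain whose ends have $d\ge\epsilon$.

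(b) Both $d$ and $\rho$ are bounded on $\mathscr M$. Lemma V.2 therefore gives constants $\alpha,\beta>0$ with $\alpha\rho^2\le d\le\beta\rho^2$ everywhere. The ends of a $\delta$-chain of length $\ell$ have $d<\beta\ell^2\delta/\alpha$. Hence $t\ge\max\{1,\lfloor\sqrt{\alpha\epsilon/(\beta\delta)}\rfloor\}$.

Conversely, follow a shortest geodesic from $\Pi$ toward $\tilde\Pi$, stopping at $\tilde\Pi$ or at distance $\sqrt{\epsilon/\alpha}$, whichever comes first. The ends have $d\ge\epsilon$. Dividing this arc into $\lfloor\sqrt{\beta\epsilon/(\alpha\delta)}\rfloor+1$ equal pieces yields a $\delta$-chain. Hence $t\le\sqrt{\beta\epsilon/(\alpha\delta)}$.

(c) Both links of the chain $\{\Pi\},\{\Pi,\tilde\Pi\},\{\tilde\Pi\}$ have $d=0$. Use this chain and the complete graph in the construction of Theorem IV.1. Each site then gives a positive exponent to its own pair only. ∎

Table I combines Theorems IV.1 and V.3(a).

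TABLE I. WORST-CASE BUDGET FOR SINGLE-MATRIX DESCRIPTORS AND SMALL $\epsilon$

| Fraction retained | $W=1$ | General $W$ |
|---|---|---|
| $1/4<\gamma<1$ | $\binom N2$ | $\binom N2W^2$ |
| $1/9<\gamma<1/4$ | $\Theta(N^{3/2})$ | $\Theta((NW)^{3/2}+NW^2)$ |
| $1/16<\gamma<1/9$ | $\Theta(N^{4/3})$ | $\Theta((NW)^{4/3})$ |
| $1/25<\gamma<1/16$ | $\Theta(N^{5/4})$ | $\Theta((NW)^{5/4}+NW^{4/3})$ |

By Lemma V.1, resolving the winds of a pooled instance cannot decrease $E(\mathscr B)$. For small $\epsilon$, the instance in part (c) thus needs $\binom N2$ sensors for any positive pooled guarantee, while $O(N^{4/3})$ sensors guarantee $\epsilon/10$ once its two winds are tested separately.

## VI. FUSING INDEPENDENT SENSORS

In this section descriptors are single matrices in $\mathscr M$, and the records of different sensors are independent given the hypothesis. The benchmark remains $E(\mathscr B)\ge\epsilon$.

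### A. A fixed number of sensors per test

Following the hybrid idea of [1], allow each test to read up to $m$ sensors. Their joint record is a Markov chain whose transition matrix is a Kronecker product, so (2) applies to it. We allow several sensors to share a site. Let $K_m^*$ be the worst-case number of sensors needed to give every cross pair a joint exponent of at least $\gamma\epsilon$.

**Proposition VI.1** *Fix $m\ge1$ and $0<\gamma\le1$ with $\sqrt{m/\gamma}$ not an integer. For sufficiently small $\epsilon$, we have $K_m^*=\Theta(\Phi_t)$ with $t=\lfloor\sqrt{m/\gamma}\rfloor$.*

*Proof:* Appendix C shows that, for at most $m$ factors,

$$d\Big(\bigotimes_i\Pi_i,\bigotimes_i\tilde\Pi_i\Big)=(1+o(1))\sum_id(\Pi_i,\tilde\Pi_i)\tag{3}$$

as either side tends to zero. Choose $(t+1)^{-2}<\gamma_-<\gamma/m<\gamma_+<t^{-2}$. By Theorem V.3(a), both $\gamma_-\epsilon$ and $\gamma_+\epsilon$ give chain index $t$.

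Place $m$ sensors at each site of a greedy placement for $\gamma_+\epsilon$. By (3), every cross pair gets a joint exponent of at least $\gamma\epsilon$. Conversely, in a hard instance for $\gamma_-\epsilon$, fewer than $c_t\Phi_t$ sensors leave a cross pair whose individual exponents are all below $\gamma_-\epsilon$. By (3), any $m$ of these sensors give that pair less than $\gamma\epsilon$. ∎

For example, five sensors per test attain the full exponent $\epsilon$ with a budget of $\Theta(N^{3/2})$ when $W=1$. No fixed $m$ gives a linear budget.

### B. Centralized fusion

**Lemma VI.2** *Every finite family $(\rho_k)_{k\in\mathscr B}$ of pseudometrics on $R\ge2$ points has a subfamily $\mathscr Y$ with $|\mathscr Y|\le2R-3$ such that, for all $u,v$,*
$$\sum_{k\in\mathscr Y}\rho_k(u,v)^2\ge\max_{k\in\mathscr B}\rho_k(u,v)^2.$$

**Theorem VI.3** *Let $\epsilon$ be sufficiently small. Every instance with $E(\mathscr B)\ge\epsilon$ has at most $2R-3$ sites, with one sensor each, from which joint maximum likelihood over $V$ identifies the group with error exponent at least $\epsilon$. Some such instances require $R-1$ sites for any rule to have a positive exponent.*

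Both statements are proved in Appendix D. For $W=1$, the rule is the centralized one of [1].

## VII. CONCLUSIONS

The chain index determines the worst-case order of the number of sensors needed for pairwise localization. For weak Markov sensors with transition probabilities bounded below, any fixed fraction of the full exponent can require a superlinear budget, and the power of $N$ drops at the fractions $1/4,1/9,1/16,\dots$. Pooling wind conditions can make the budget quadratic. Central fusion of independent sensors makes it linear.

The upper bounds hold for every instance in the stated classes. The lower bounds use constructed instances, which we do not claim arise from a dispersion model. It remains open whether physical transport forces smaller budgets.

## APPENDIX A
## PROOF OF LEMMA IV.2

Call a walk $v_0,\dots,v_\ell$ in $H$ *clean* if
$$v_bv_{b+1}\notin F_{v_av_b}\quad\text{whenever }0\le a<b<\ell\text{ and }\{v_a,v_b\}\text{ is a cross pair.}$$
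Consecutive subwalks of a clean walk are clean. When a clean walk of length $b\le t-1$ is extended by one edge, cleanliness forbids at most $bs\le(t-1)s$ choices.

A clean walk is a path. Otherwise $v_{b+1}=v_a$ for some $a<b$. Then $v_av_b$ is an edge, hence a cross pair, and $F_{v_av_b}$ must contain this edge. That contradicts cleanliness.

*Step 1: Few clean walks share their ends.* Let $C_j\le4^j$ be the Catalan numbers. We claim that at most $C_{\ell-1}s^{\ell-1}$ clean walks of length $\ell\geq 1$ run from $u$ to $v$, provided that $\ell<t$, or that $\ell=t$ and $\{u,v\}$ is a cross pair.

The case $\ell=1$ is clear. Let $\ell\ge2$ and suppose that one such walk $v_0,\dots,v_\ell$ exists. We first find a set $F$ of at most $s$ edges meeting every $u$–$v$ walk of length $\ell$. For a cross pair, take $F=F_{uv}$.

Otherwise $u$ and $v$ share a group, and $\ell<t$. Put $w=v_{\ell-1}$. Since $w$ is adjacent to $v$, the pair $\{u,w\}$ is a cross pair, and cleanliness gives $wv\notin F_{uw}$. Appending $vw$ to any $u$–$v$ walk of length $\ell$ gives a $u$–$w$ walk of length at most $t$. That walk meets $F_{uw}$ before its last edge, so $F=F_{uw}$ works.

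A $u$–$v$ path of length at least two does not use the edge $uv$. From every other edge of $F$, select an endpoint outside $\{u,v\}$. Each clean walk being counted passes through one of these at most $s$ vertices, which splits it into two shorter clean walks. By induction, the count is at most

$$s\sum_{a=1}^{\ell-1}C_{a-1}s^{a-1}\,C_{\ell-a-1}s^{\ell-a-1}=C_{\ell-1}s^{\ell-1}.$$

*Step 2: A dichotomy.* Put $\Delta=|H|/(6R)$. We may assume $\Delta>(t-1)s$. Define the *spread* of a vertex as the minimum, over all groups, of its number of neighbors outside that group. We show that $H$ has a nonempty subgraph of one of two kinds:

(i) it is bipartite, all degrees are at least $\Delta$, and all vertices on one side have spread at least $\Delta$;

(ii) all degrees are at least $\Delta$, and the neighbors of each vertex lie in a single group.

Start with a bipartite subgraph having at least $|H|/2=3R\Delta$ edges, with sides $A$ and $B$. Repeatedly delete a vertex of $A$ with degree below $\Delta$, or a vertex of $B$ with spread below $\Delta$. In the latter case, set aside its current edges into a group attaining the minimum that defines its spread.

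If any vertices remain at the end, we have (i). Otherwise, each deletion has discarded fewer than $\Delta$ edges apart from those set aside. More than $2R\Delta$ edges have thus been set aside. In the graph they form, each vertex of $B$ has all its neighbors in one group.

Repeat the procedure on that graph with $A$ and $B$ exchanged. We obtain either (i), or a graph with more than $R\Delta$ edges in which every vertex has all its neighbors in one group. Repeatedly deleting vertices of degree below $\Delta$ from the latter gives (ii).

*Step 3: Counting.* In case (i), fix a starting vertex $v_0$ whose side is chosen so that $v_{t-1}$ falls on the side of large spread. Each step has at least $\Delta-(t-1)s$ clean choices. This remains true of the last step if we require it to end outside the group of $v_0$. Step 1 gives
$$(\Delta-(t-1)s)^t\le R(4s)^{t-1}.$$

In case (ii), every walk alternates between two groups. All walks of odd length $t_o$ from a fixed vertex therefore end in the same group, which is not the group of that vertex. Step 1 gives
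$$(\Delta-(t-1)s)^{t_o}\le W(4s)^{t_o-1}.$$

In either case $\Delta\le(t-1)s+4s^{1-1/t}(R^{1/t}+W^{1/t_o})$. Multiplying by $6R$ proves the lemma. ∎

## APPENDIX B
## PROOF OF LEMMA IV.3

We use the following theorem of Conlon [7]. For each $\ell\ge2$ there is a constant $q$ such that, for all large $r$, some $r$-vertex graph has $\Omega_\ell(r^{1+1/\ell})$ edges and at most $q$ paths of length exactly $\ell$ between any two vertices.

Shorter paths can be controlled as well. Repeatedly delete all edges at any non-isolated vertex of degree at most $(q+2)\ell$. This removes $O_\ell(r)$ edges. Suppose that $q+1$ paths of some length $j<\ell$ still join $u$ to $v$. They occupy at most $(q+1)\ell$ vertices. The degree bound lets us grow a path of length $\ell-j$ from $v$ that otherwise avoids them. This produces $q+1$ paths of length $\ell$ with common ends, a contradiction.

Consequently, there are $a_\ell>0$ and $b_\ell\geq 1$ such that, for every $r\ge2$, some $r$-vertex graph $G_{\ell,r}$ has at least $a_\ell r^{1+1/\ell}$ edges and at most $b_\ell$ paths of length at most $\ell$ between any two vertices. For bounded $r$, use a single edge. For $\ell=1$, use the complete graph.

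*First bound.* Map the vertices of $G_{t,R}$ to $V$ by a random bijection. Each edge becomes a cross pair with probability at least $1/2$. Keeping only those edges, we obtain for some bijection a graph with at least $a_tR^{1+1/t}/2$ edges. Selecting one edge from each short path shows that it is $(t,b_t)$-blockable.

Alternatively, form $\lfloor N/2\rfloor$ disjoint pairs of groups. On each pair place $G_{t_o,2W}$ in the same way, again keeping only cross edges. The union has at least $a_{t_o}NW^{1+1/t_o}/3$ edges. Any path joining a cross pair has odd length, so if its length is at most $t$, it is at most $t_o$. The union is therefore $(t,b_{t_o})$-blockable. The better of the two graphs gives $|H|/s\ge c_t\Phi_t$.

*Second bound.* There are at least $R^2/4$ cross pairs, which settles $t=1$. Let $t\ge2$ and $D=R^{1/t}/2$. If $D<2$, a spanning tree of cross pairs suffices, since it is $(t,1)$-blockable.

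If $D\ge2$, keep each cross pair independently with probability $D/R$. The expected number of paths of length at most $t$ between two given vertices is at most
$$\sum_{\ell=1}^tD^\ell/R\le2^{1-t}\le2^{-t/2}.$$
Let $\nu=\lceil(8\log_2R)/t\rceil$. Disjoint edge sets appear independently, so the probability of $\nu$ edge-disjoint such paths is at most $2^{-t\nu/2}\le R^{-4}$.

The expected number of edges is at least $RD/4$. Outcomes in which some pair has $\nu$ such paths contribute at most $(R^2/2)^2R^{-4}=1/4$ to this expectation. Some other outcome therefore has at least $RD/8$ edges. In that outcome, let $F_{uv}$ be the union of a maximal edge-disjoint family of $u$–$v$ paths of length at most $t$. It meets every such path and has at most $t(\nu-1)\le8\log_2R$ edges. ∎

## APPENDIX C
## PROOF OF LEMMA V.2 AND OF (3)

Let $\pi$ and $Q_\Pi$ be the stationary law and stationary pair law of $\Pi$. For a matrix $A$ with zero row sums, set
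$$\|A\|_\Pi^2=\sum_{a,b}\pi(a)\frac{A(a,b)^2}{\Pi(a,b)}.$$
Let $c=(2+\sqrt2)^{-2}$, and let $\rho$ be the length metric induced on $\mathscr M$ by $\sqrt c\,\|\cdot\|_\Pi$.

These norms vary continuously and are uniformly equivalent to the Euclidean norm. The set $\mathscr M$ is compact and convex and has more than one point. Hence shortest geodesics exist, the diameter is positive and finite, and
$$\rho(\Pi,\tilde\Pi)^2=(c+o(1))\|\Pi-\tilde\Pi\|_\Pi^2$$
as either side tends to zero. This and all the following estimates are uniform on $\mathscr M$.

The function $I(Q|\Pi)$ is jointly continuous on a compact set and vanishes only at $Q=Q_\Pi$. Thus $I(Q|\Pi)\to0$ exactly when $Q-Q_\Pi\to0$. In that regime $Q=Q_T$ for a transition matrix $T$ with $T-\Pi\to0$. Expanding the relative entropy of each row gives

$$I(Q_T|\Pi)=(\tfrac12+o(1))\|T-\Pi\|_\Pi^2.\tag{4}$$

If $\lambda(\Pi,\tilde\Pi)\to0$, the minimizer in Lemma V.1 is close to both $Q_\Pi$ and $Q_{\tilde\Pi}$, so $\Pi-\tilde\Pi\to0$. The converse follows from $\lambda(\Pi,\tilde\Pi)\le I(Q_{\tilde\Pi}|\Pi)$.

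In this regime, (4) applies with base point $\Pi$ or $\tilde\Pi$, both to the minimizer and to every $T$ on the segment joining the two matrices. The two norms agree up to a factor $1+o(1)$. Therefore

$$\begin{aligned}\lambda(\Pi,\tilde\Pi)&=(1+o(1))\min_T\max\{\tfrac12\|T-\Pi\|_\Pi^2,\tfrac14\|T-\tilde\Pi\|_\Pi^2\}\\&=(c+o(1))\|\Pi-\tilde\Pi\|_\Pi^2.\end{aligned}\tag{5}$$

The last minimum is bounded below by the triangle inequality and attained on the segment.

For families, apply (5) both to a pair minimizing $\lambda$ and to a pair minimizing $\rho$. Lemma V.1 gives $\lambda(x,y)=(1+o(1))\rho(x,y)^2$. The same holds with $x$ and $y$ exchanged, which proves Lemma V.2.

For (3), a Kronecker product of $j\le m$ factors has entries at least $\kappa^j$, so (5) applies on $\Sigma^j$ with the same $c$. Two products approach each other exactly when their factors do. Put $A_i=\tilde\Pi_i-\Pi_i$. Up to second-order terms, the difference of the products is
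$$\sum_i\Pi_1\otimes\dots\otimes A_i\otimes\dots\otimes\Pi_j.$$
In the inner product at $\bigotimes_i\Pi_i$, these summands are orthogonal because each $A_i$ has zero row sums. Their squared norms are $\|A_i\|_{\Pi_i}^2$. This proves (3). ∎

## APPENDIX D
## PROOFS OF LEMMA VI.2 AND THEOREM VI.3

*Proof of Lemma VI.2:* We may assume $|\mathscr B|>2R-3$. Work in the $(R-1)$-dimensional space of vectors whose coordinates sum to zero. Let $f_{k,w}$ be the orthogonal projection of $(\rho_k(w,v))_v$ onto this space. For $z=e_u-e_v$, the triangle inequality gives $|f_{k,w}^\top z|\le\rho_k(u,v)$, with equality when $w=u$.

Fix $\mu>0$. Choose $2R-3$ of these vectors, from distinct sites, to maximize the determinant of $A=\mu\,\mathrm{Id}+\sum gg^\top$, where $g$ runs over the chosen vectors. Let $\mathscr Y$ be their set of sites. For $k\notin\mathscr Y$, put $f=f_{k,u}$ and $G=A+ff^\top$.

Over the $2R-2$ vectors now present, the numbers $g^\top G^{-1}g$ sum to at most $R-1$. Removing $g$ multiplies $\det G$ by $1-g^\top G^{-1}g$, and leaves an admissible choice. By maximality, $f$ has the smallest of these numbers, so $f^\top G^{-1}f\le1/2$. The Cauchy–Schwarz inequality yields
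$$(f^\top z)^2\le\tfrac12z^\top Gz=\tfrac12z^\top Az+\tfrac12(f^\top z)^2.$$
Hence
$$\rho_k(u,v)^2\le z^\top Az\le2\mu+\sum_{j\in\mathscr Y}\rho_j(u,v)^2.$$
The resulting bound on $\rho_k(u,v)^2$ is trivial for $k\in\mathscr Y$. Some set $\mathscr Y$ recurs along a sequence $\mu\to0$, and that set proves the lemma. ∎

*Proof of Theorem VI.3:* Apply Lemma VI.2 to $\rho_k(u,v)=\rho(x_u^k,x_v^k)$. Let $P_u^k$ be the law of $n$ readings at site $k$ under $u$. By independence and Markov's inequality, the probability under $u$ that $v$ has likelihood at least that of $u$ is at most
$$\prod_{k\in\mathscr Y}\sum_{\mathbf y}\sqrt{P_u^k(\mathbf y)P_v^k(\mathbf y)}.$$

The empirical pair law of a chain $\Pi$ satisfies a large deviation principle with rate $I(\cdot|\Pi)$ [11, Sec. 3.1]. By Varadhan's lemma [11, Sec. 4.3], the $k$th factor has exponent $b(x_u^k,x_v^k)$, where
$$b(\Pi,\tilde\Pi)=\min_Q\tfrac12\big(I(Q|\Pi)+I(Q|\tilde\Pi)\big).$$

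The argument leading to (5) gives $b=(\frac18+o(1))\|\Pi-\tilde\Pi\|_\Pi^2$ as either side tends to zero. Since $1/(8c)>1.4$, we can choose $\epsilon_0>0$ so that $b<\epsilon_0$ implies $b\ge1.2\rho^2$. By Lemma V.2, after decreasing $\epsilon_0$ we may also assume that $d\ge\epsilon$ implies $1.2\rho^2\ge\epsilon$, for every $\epsilon\le\epsilon_0$.

Let $\epsilon\le\epsilon_0$ and fix a cross pair. Either some selected site has $b\ge\epsilon_0\ge\epsilon$, or
$$\sum_{k\in\mathscr Y}b(x_u^k,x_v^k)\ge1.2\sum_{k\in\mathscr Y}\rho_k(u,v)^2\ge1.2\max_{k\in\mathscr B}\rho_k(u,v)^2\ge\epsilon.$$
A union bound over the hypotheses outside the true group proves the first assertion.

For the second, take a spanning tree of cross pairs and two matrices with $d(\Pi,\tilde\Pi)\ge\epsilon$. For each tree edge create a site that assigns $\Pi$ to one side of the edge and $\tilde\Pi$ to the other. Then $E(\mathscr B)\ge\epsilon$. If the site of an edge is omitted, its two endpoints have identical observation laws and belong to different groups. ∎
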